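\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wass}{\mathcal{W}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\T}{\mathbf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{An Elementary Consistency Proof for Normalizing Flow-based
Differentiable Particle Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal transport resampling makes a particle filter differentiable, at the
price of a bias. For normalizing flow-based filters with this resampler, Chen
and Li stated mean square error bounds of order $N^{-1/(2d)}$, with $N$
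particles in dimension $d$. In this paper we prove their statement in two short
steps, with the better rate $1/N$ and without transport theory. The proof is
short because their assumption on the dynamics, imposed for each Lipschitz test
function, forces the dynamics to ignore the previous state. If that assumption
is imposed for one test function only, we show that the stated rate is false
and prove a corrected bound. To cover dynamics with memory, we also prove a
bound of order $\epsilon+(\log N/N)^{1/d}$, where $\epsilon$ is the
regularization coefficient, for all bounded transition densities that are
Lipschitz in total variation. Its main tool is the divergence theorem, and it
needs no regularity of optimal transport maps.
\end{abstract}

\begin{IEEEkeywords}
Sequential Monte Carlo, Differentiable Particle Filters, Optimal Transport,
Consistency.
\end{IEEEkeywords}

\section{Introduction}

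Particle filters track the hidden state of a state-space model by repeatedly
moving, weighting and resampling a set of random points~\cite{gordon}. When
resampling is multinomial, a short induction over time shows that $N$ particles
achieve a mean square error of order $1/N$~\cite{crisan,chopin}.

Learning the model by gradient descent calls for a differentiable resampling
step. Corenflos et al.~\cite{corenflos} obtained one from entropy-regularized
optimal transport, and Chen and Li~\cite{chenli} combined it with normalizing
flows to form the normalizing flow-based differentiable particle filter
(NF-DPF). Their main theoretical result, \cite[Proposition~V.1]{chenli}, bounds
the mean square errors of the predictive and posterior approximations by a
multiple of $N^{-1/(2d)}$.

One drawback of the existing argument is the machinery it requires. It passes
through five lemmas and an auxiliary proposition, and imports both a stability
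theorem for optimal transport plans~\cite{linochetto,corenflos} and the
Wasserstein convergence rates of empirical measures~\cite{fournier}. It also
sets to zero a term $\epsilon_N\log N$ that is only assumed to tend to zero.

In this paper we give a direct analysis, with the following contributions:
\begin{itemize}
\item We prove \cite[Proposition~V.1]{chenli} under a subset of its
assumptions, with rate $1/N$ and explicit constants
(Proposition~\ref{prop:main}). The whole proof is Appendix~\ref{app:main}.
\item The wording of one assumption also allows a weaker reading. We show that
the stated rate fails under that reading, and that consistency survives
(Proposition~\ref{prop:single}).
\item These proofs reveal that the original assumptions admit only degenerate
models. We therefore give an elementary proof for a broad class of
non-degenerate models as well (Proposition~\ref{prop:general}).
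\end{itemize}

We discuss earlier work in Section~\ref{sec:related}.
Sections~\ref{sec:problem}--\ref{sec:nfdpf} set up the problem and the filter.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion}
concludes. Proofs are given in the appendices.

\subsection{Related Work}
\label{sec:related}

Resampling by optimal transport was introduced by Reich~\cite{reich}, and its
weak convergence was studied in~\cite{reich,myers}. Quantitative bounds, for
both the original and the regularized scheme, were derived in~\cite{corenflos}
under the hypothesis that the optimal map from the predictive to the posterior
distribution is Lipschitz. That work and~\cite{chenli} are the closest to ours.

Among more recent analyses, \cite{jorgensen} establishes propagation of chaos
for transport ensemble filters, a class that does not include optimal transport
particle filters. In~\cite{zhao}, a filter that samples from an entropic plan
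is studied, with propagation of chaos taken as a hypothesis. We know of no
other proof of the proposition of Chen and Li.

Several of our tools are borrowed. The treatment of the weighting step and the
induction over time are classical~\cite{crisan}, \cite[Chapter~11]{chopin}, and
are also used in~\cite{chenli}. Bounding the resampling error through the
transport plan, and the entropic penalty by $\epsilon\log N$,
follows~\cite{corenflos}. It is well known that the Jacobian of an entropic
transport map is a scaled conditional covariance; see~\cite{chewi}. The idea of
charging the local variation of a convex function's gradient to the integral of
its Laplacian, and then integrating by parts, is used by Carlier, Delalande and
M\'erigot~\cite[Theorem~2.1]{cdm}; a related integral estimate appears
in~\cite{cpt}. Our Lemma~\ref{lem:div} adapts this idea to discrete entropic
plans.

\section{Problem Statement}
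\label{sec:problem}

Let the latent state take values in $\X\subset\R^d$. It has an initial
distribution $\pi$ and a transition kernel $f(x,\rd x')=p(x'|x)\,\rd x'$, both
with Lebesgue densities. We write $\mu(\psi)=\int\psi\,\rd\mu$,
$f\psi(x)=\int\psi(x')f(x,\rd x')$ and $\mu f(\psi)=\mu(f\psi)$. The Euclidean
norm is $|\cdot|$, and $\|Z\|_{L^2}=(\E Z^2)^{1/2}$ for a random variable $Z$.
All functions are measurable.

The model parameters and the observations $y_0,y_1,\dots$ are fixed. The weight
functions $\omega_t(x)=p(y_t|x)$ are assumed bounded throughout, as
in~\cite{chenli}. The predictive distributions $\alpha^{(t)}$ and the
posteriors $\beta^{(t)}$ are given by
\begin{equation}
\alpha^{(0)}=\pi,\quad \beta^{(t)}=\bar\omega_t\,\alpha^{(t)},\quad
\alpha^{(t+1)}=\beta^{(t)}f,
\end{equation}
where $\bar\omega_t=\omega_t/\alpha^{(t)}(\omega_t)$ and
$\alpha^{(t)}(\omega_t)>0$. Our goal is to bound the error with which particles
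approximate these distributions.

\section{Preliminaries}

\subsection{Particle filtering}

Particles $x_t^1,\dots,x_t^N$ define the approximations
\begin{equation}
\alpha_N^{(t)}=\frac1N\sum_{i=1}^N\delta_{x_t^i},\qquad
\beta_N^{(t)}=\sum_{i=1}^N\tilde w_t^i\,\delta_{x_t^i},
\end{equation}
where $\tilde w_t^i=\omega_t(x_t^i)/\sum_j\omega_t(x_t^j)$. If the denominator
vanishes, we put $\tilde w_t^i=1/N$. A resampler replaces $\beta_N^{(t)}$ by an
equally weighted measure
$\tilde\beta_N^{(t)}=\frac1N\sum_i\delta_{\tilde x_t^i}$.

\subsection{Optimal transport resampling}

Fix $\epsilon>0$ and drop the time index. Among nonnegative matrices with row
sums $1/N$ and column sums $\tilde w^j$, let $P$ minimize
\begin{equation}
\label{eq:objective}
\sum_{i,j}P_{ij}|x^i-x^j|^2
+\epsilon\sum_{i,j}P_{ij}\log\frac{P_{ij}}{\tilde w^j/N}.
\end{equation}
The resampler of~\cite{corenflos} returns the barycenters
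\begin{equation}
\label{eq:resample}
\tilde x^i=N\sum_jP_{ij}x^j.
\end{equation}
As in~\cite{chenli}, these points are understood to lie in $\X$, so that the
next transition is defined. This is automatic when $\X$ is convex.

\section{Normalizing Flow-based Differentiable Particle Filters}
\label{sec:nfdpf}

In an NF-DPF, $p(x'|x)$ and $p(y_t|x)$ are obtained from tractable base
densities through invertible differentiable maps. We use nothing about this
construction except that it produces densities. The convergence result
of~\cite{chenli} concerns the bootstrap filter with resampling at every step,
which runs as follows. First draw $x_0^1,\dots,x_0^N$ independently from $\pi$.
At each time $t$, compute the weights and resample by
Eq.~\eqref{eq:resample}. Then draw $x_{t+1}^i\sim f(\tilde x_t^i,\cdot)$,
independently given the past.

\section{Theoretical Analysis}
\label{sec:theory}

In this section we bound the mean square errors
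\begin{align}
\mathcal E_t(\psi)&=\E\Big[\big(\alpha_N^{(t)}(\psi)-\alpha^{(t)}(\psi)\big)^2\Big],\\
\mathcal E_t'(\psi)&=\E\Big[\big(\beta_N^{(t)}(\psi)-\beta^{(t)}(\psi)\big)^2\Big].
\end{align}
We begin with the four assumptions of~\cite{chenli}, in their original order.

\begin{assumption}\label{a:compact}
The set $\X$ is compact.
\end{assumption}

\begin{assumption}\label{a:map}
For some $\lambda>0$ and all $t$, the optimal plan from $\alpha^{(t)}$ to
$\beta^{(t)}$ is unique and is induced by a $\lambda$-Lipschitz map.
\end{assumption}

\begin{assumption}\label{a:kernel}
For the bounded Lipschitz test function $\psi$ under consideration, there is
$\eta\ge0$ such that
\begin{equation}
\label{eq:kernel}
|\mu f(\psi)-\rho f(\psi)|\le\eta\,|\mu(\psi)-\rho(\psi)|
\end{equation}
whenever $\mu,\rho$ are probability measures on $\X$ with
$\mu(\psi)\ne\rho(\psi)$.
\end{assumption}

\begin{assumption}\label{a:weight}
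There is $\zeta\ge0$ such that every continuous distribution $\mu$ on $\X$ and
its empirical measure $\mu_N$ satisfy
\begin{equation}
\label{eq:weight}
\wass_2\Big(\frac{\omega_t\mu_N}{\mu_N(\omega_t)},
\frac{\omega_t\mu}{\mu(\omega_t)}\Big)\le\zeta\,\wass_2(\mu_N,\mu)
\end{equation}
almost surely, whenever the left side is defined. Here $\wass_2$ is the
$2$-Wasserstein distance.
\end{assumption}

The assertion of \cite[Proposition~V.1]{chenli} is that, under these
assumptions and with $\epsilon=\epsilon_N=o(1/\log N)$, bounded Lipschitz
functions $\psi$ satisfy
\begin{equation}
\label{eq:claim}
\mathcal E_t(\psi)\le c_t\frac{\|\psi\|_\infty^2}{N^{1/(2d)}},\qquad
\mathcal E_t'(\psi)\le c_t'\frac{\|\psi\|_\infty^2}{N^{1/(2d)}}.
\end{equation}
The test function here is arbitrary, and the induction in~\cite{chenli} changes
it at every step. Accordingly, we read Assumption~\ref{a:kernel} as holding for
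each test function, with $\eta$ allowed to depend on it.

\begin{proposition}
\label{prop:main}
Let Assumption~\ref{a:kernel} hold for each bounded Lipschitz function. Then,
for all $t\ge0$, $N\ge1$, $\epsilon>0$ and bounded $\psi$,
\begin{equation}
\mathcal E_t(\psi)\le\frac{\|\psi\|_\infty^2}{N},\qquad
\mathcal E_t'(\psi)\le4\|\bar\omega_t\|_\infty^2\frac{\|\psi\|_\infty^2}{N}.
\end{equation}
In particular, Eq.~\eqref{eq:claim} holds with $c_t=1$ and
$c_t'=4\|\bar\omega_t\|_\infty^2$.
\end{proposition}

The proof, in Appendix~\ref{app:main}, shows that $f(x,\cdot)$ does not depend
on $x$. The particles at each time are thus an exact independent sample from
$\alpha^{(t)}$, whatever the resampler does.

One could instead impose Assumption~\ref{a:kernel} for a single function
$\psi$. The next result shows that Eq.~\eqref{eq:claim} is then false, and that
restoring a term in $\epsilon\log N$ repairs it.

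\begin{proposition}
\label{prop:single}
(a) There are a model on $\X=[-1,1]$, a Lipschitz function $\psi$ and a
sequence $\epsilon_N=o(1/\log N)$ for which
Assumptions~\ref{a:compact}--\ref{a:weight} hold, but
\begin{equation}
\mathcal E_1(\psi)=\mathcal E_1'(\psi)\ge c/(\log N)^4
\end{equation}
for some $c>0$ and all large $N$.

(b) Let $\X$ be convex, let Assumptions~\ref{a:compact} and~\ref{a:weight}
hold, and let Assumption~\ref{a:kernel} hold for one $k$-Lipschitz function
$\psi$. Then $\mathcal E_t(\psi)$ and $\mathcal E_t'(\psi)$ are at most
\begin{equation}
2\Big(\sum_{s=0}^t\eta^s\Big)^2
\Big(\frac{\|\psi\|_\infty^2}{N}+k^2\epsilon\log N\Big).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:single}. It shows that
Assumption~\ref{a:weight} is also very restrictive: on a convex state space it
makes every $\omega_t$ constant almost everywhere. We therefore replace
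Assumptions~\ref{a:map}--\ref{a:weight} by a single condition that permits both
memory and informative observations.

\begin{assumption}\label{a:new}
The densities of $\pi$ and of all $f(x,\cdot)$ are bounded by a constant $M$,
and there is $L$ such that
\begin{equation}
\int|p(z|x)-p(z|x')|\,\rd z\le L|x-x'|,\qquad x,x'\in\X.
\end{equation}
\end{assumption}

For example, the conditions on $f$ hold for a Gaussian base distribution with
fixed covariance and Lipschitz mean, truncated to a compact $\X$ and
transformed by a $C^1$ diffeomorphism of $\X$.

\begin{proposition}
\label{prop:general}
Under Assumptions~\ref{a:compact} and~\ref{a:new}, there are constants $C_t$
such that, for all $N\ge3$, $\epsilon>0$ and bounded $\psi$, both
$\mathcal E_t(\psi)$ and $\mathcal E_t'(\psi)$ are at most
\begin{equation}
C_t\|\psi\|_\infty^2\bigg(\epsilon+\Big(\frac{\log N}{N}\Big)^{1/d}\bigg).
\end{equation}
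\end{proposition}

The proof is in Appendix~\ref{app:general}. The filter is thus consistent as
soon as $\epsilon_N\to0$. Since $\log N\le\sqrt N$, it satisfies
Eq.~\eqref{eq:claim} when $\epsilon_N=O(N^{-1/(2d)})$. Some dependence on
$\epsilon$ is necessary, because the model in
Proposition~\ref{prop:single}(a) satisfies Assumption~\ref{a:new}.

\section{Conclusion}
\label{sec:conclusion}

This paper reduced the convergence statement of Chen and Li to importance
sampling with independent particles, and identified the reading of its
assumptions under which it is true. For models with memory, the divergence
theorem took the place of transport stability and Wasserstein convergence
rates. We do not claim that the rate in Proposition~\ref{prop:general} is
optimal. Sharp rates and bounds uniform in time are natural next questions.

\appendices

\section{Optimal Transport Background}
\label{app:ot}

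We collect a few facts about one resampling step. They are needed only in
Appendices~\ref{app:single} and~\ref{app:general}.

\noindent\textbf{Variance lost in resampling:} Define
\begin{equation}
V=\sum_{i,j}P_{ij}|x^j-\tilde x^i|^2,
\end{equation}
and write $V_t$ for its value at time $t$. The matrix $P$ couples
$\tilde\beta_N$ with $\beta_N$. Hence, by the Cauchy--Schwarz inequality, every
$k$-Lipschitz $\psi$ satisfies
\begin{equation}
\label{eq:lip}
|\tilde\beta_N(\psi)-\beta_N(\psi)|\le k\sqrt V.
\end{equation}
Since $\tilde x^i$ is the mean of the $i$-th normalized row, the two measures
have the same mean. The law of total variance gives
\begin{equation}
\label{eq:total}
\Var(\beta_N)=\Var(\tilde\beta_N)+V,
\end{equation}
where $\Var$ is the mean squared distance to the mean.

\noindent\textbf{The entropic map:} The first-order conditions for
Eq.~\eqref{eq:objective} give
$P_{ij}=a_ib_j\exp(2x^i\cdot x^j/\epsilon)$ for some $a_i>0$ and $b_j\ge0$
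\cite[Proposition~4.3]{peyre}. For any $x\in\R^d$, let $\kappa_x$ be the
probability measure proportional to
$\sum_jb_j\exp(2x\cdot x^j/\epsilon)\delta_{x^j}$. Denote its mean by $\T(x)$
and its covariance matrix by $\Sigma(x)$. Then $\tilde x^i=\T(x^i)$ and
\begin{equation}
\label{eq:jac}
V=\alpha_N(\tr\Sigma),\qquad \nabla\T=\frac2\epsilon\,\Sigma,
\end{equation}
the second identity following by differentiation.

Suppose that all $|x^j|\le1$ and that $|x-x'|\le\epsilon/2$. Passing from $x$
to $x'$ multiplies each exponential by a factor in $[e^{-1},e]$, so
$\kappa_{x'}\ge e^{-2}\kappa_x$. The variance in any direction is the least
mean squared deviation from a constant. Therefore
\begin{equation}
\label{eq:compare}
\Sigma(x')\succeq e^{-2}\,\Sigma(x).
\end{equation}

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

We first prove one lemma about the transition and one about the weights.

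\begin{lemma}
\label{lem:kernel}
If Assumption~\ref{a:kernel} holds for $\psi$, then Eq.~\eqref{eq:kernel} also
holds when $\mu(\psi)=\rho(\psi)$. If it holds for each bounded Lipschitz
function, then $f(x,\cdot)$ does not depend on $x\in\X$.
\end{lemma}

\begin{proof}
The first claim is clear for constant $\psi$. Otherwise choose $z$ with
$\psi(z)\ne\mu(\psi)$, apply Eq.~\eqref{eq:kernel} to $(1-s)\mu+s\delta_z$ and
$\rho$, and let $s\downarrow0$.

Now fix $x,x'\in\X$ and a bounded Lipschitz $\psi$. The functions
\begin{equation}
\psi_n(z)=\psi(z)\min\{1,\,n|z-x|,\,n|z-x'|\}
\end{equation}
are bounded and Lipschitz, and vanish at $x$ and $x'$. The first claim, with
$\mu=\delta_x$ and $\rho=\delta_{x'}$, gives $f\psi_n(x)=f\psi_n(x')$. We have
$\psi_n\to\psi$ outside $\{x,x'\}$, and $f$ has a density, so dominated
convergence yields $f\psi(x)=f\psi(x')$. Bounded Lipschitz functions determine
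a probability measure, hence $f(x,\cdot)=f(x',\cdot)$.
\end{proof}

\begin{lemma}
\label{lem:weight}
If $\mathcal E_t(\psi)\le a^2\|\psi\|_\infty^2$ for all bounded $\psi$, where
$a\ge0$, then
$\mathcal E_t'(\psi)\le4a^2\|\bar\omega_t\|_\infty^2\|\psi\|_\infty^2$ for all
bounded $\psi$.
\end{lemma}

\begin{proof}
Drop the time index. From
$\alpha_N(\bar\omega\psi)=\beta_N(\psi)\alpha_N(\bar\omega)$,
$\alpha(\bar\omega\psi)=\beta(\psi)$ and $\alpha(\bar\omega)=1$, we get
\begin{equation*}
(\beta_N-\beta)(\psi)=(\alpha_N-\alpha)(\bar\omega\psi)
-\beta_N(\psi)\,(\alpha_N-\alpha)(\bar\omega).
\end{equation*}
Since $|\beta_N(\psi)|\le\|\psi\|_\infty$, each term on the right has $L^2$
norm at most $a\|\bar\omega\|_\infty\|\psi\|_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemma~\ref{lem:kernel}, all the distributions $f(x,\cdot)$ equal one
distribution $\nu$. For $t\ge1$, the particles $x_t^i$ are therefore
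independent with law $\nu=\beta^{(t-1)}f=\alpha^{(t)}$. For $t=0$ they are
independent with law $\alpha^{(0)}$ by construction. Thus $\mathcal E_t(\psi)$
is the variance of an average of $N$ independent copies of $\psi(x_t^1)$, which
is at most $\|\psi\|_\infty^2/N$. Lemma~\ref{lem:weight} with $a=N^{-1/2}$
gives the bound on $\mathcal E_t'(\psi)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:single}}
\label{app:single}

\subsection{The counterexample}

Let $\pi$ be uniform on $\X=[-1,1]$, let every $\omega_t$ be constant, and take
\begin{equation}
p(z|x)=\tfrac12+\tfrac14x^2(3z^2-1),\qquad \psi(x)=x^2.
\end{equation}
This is an NF-DPF with identity flows. Since
$f\psi=\frac13+\frac2{15}\psi$, Assumption~\ref{a:kernel} holds with
$\eta=2/15$ for $\psi$ and for all its affine images. These include every
function that the induction in~\cite{chenli} generates from $\psi$.
Assumptions~\ref{a:map} and~\ref{a:weight} hold with the identity map and
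$\zeta=1$.

The weights are uniform, so $\mathcal E_1=\mathcal E_1'$ and
$\beta_N^{(0)}=\alpha_N^{(0)}$. By Eq.~\eqref{eq:total} and the equality of
means, $\tilde\beta_N^{(0)}(\psi)=\alpha_N^{(0)}(\psi)-V_0$. Consequently
\begin{equation}
\label{eq:bias}
\E\,\alpha_N^{(1)}(\psi)-\alpha^{(1)}(\psi)=-\tfrac2{15}\,\E V_0.
\end{equation}

Put $m=\lceil(\log N)^2\rceil$ and $\epsilon=2/m$, and cut $\X$ into $2m$
intervals $I$ of length $\epsilon/2$. By Chebyshev's inequality, with
probability at least $1-16m^2/N$ we have $\alpha_N^{(0)}(I)\ge\epsilon/8$ for
every $I$. Also $\Var(\alpha_N^{(0)})\ge1/4$ with probability tending to one,
because $\Var(\pi)=1/3$.

Assume both events, and set $\Delta=\T(1)-\T(-1)\in[0,2]$.
Eqs.~\eqref{eq:jac} and~\eqref{eq:compare} give
\begin{equation*}
V_0\ge\frac\epsilon8\sum_I\inf_I\Sigma
\ge\frac{\epsilon}{8e^2}\cdot\frac2\epsilon\int_{-1}^1\Sigma(x)\,\rd x
=\frac{\epsilon\Delta}{8e^2}.
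\end{equation*}
As $\T$ is nondecreasing, the resampled particles lie in an interval of length
$\Delta$. Their variance is at most $\Delta^2/4\le\Delta/2$, so
Eq.~\eqref{eq:total} yields
\begin{equation*}
\tfrac14\le V_0+\Delta/2\le(1+4e^2/\epsilon)V_0.
\end{equation*}
Hence $\E V_0$ is at least a positive constant times $\epsilon$ for large $N$.
The mean square error is at least the square of the bias in
Eq.~\eqref{eq:bias}, which proves part (a). \qed

\subsection{The corrected bound}

\begin{lemma}
\label{lem:constant}
If $\X$ is compact and convex and Assumption~\ref{a:weight} holds, even for a
single $N\ge2$, then each $\omega=\omega_t$ is constant almost everywhere.
\end{lemma}

\begin{proof}
Let $A_n(x)$ be the set of $u\in\X$ with $|u-x|<1/n$ and
$|\omega(u)-\omega(x)|<1/n$. Let $G$ consist of those $x\in\X$ for which every
$A_n(x)$ has positive volume. Almost every $x$ belongs to $G$, because the
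image of Lebesgue measure under $x\mapsto(x,\omega(x))$ is concentrated on its
support. Since $\X$ is convex and has positive volume, $G$ is dense in $\X$.

Fix $z\in G$ with $\omega(z)>0$, and take $x,x'\in G\setminus\{z\}$. With
$U_n(x)$ the uniform distribution on $A_n(x)$, consider
\begin{equation*}
\mu=\Big(1-\frac1n\Big)\frac{U_n(x)+(N-1)U_n(z)}{N}+\frac1nU_n(x').
\end{equation*}
With positive probability, a sample from $\mu$ has its first point in $A_n(x')$
and the other $N-1$ in $A_n(z)$. So Eq.~\eqref{eq:weight} holds for some such
sample.

Let $n\to\infty$, and recall that $\wass_2$ metrizes weak convergence on a
compact set. The limit of $\wass_2(\mu_N,\mu)$ is at most $|x-x'|$. With
$r=\omega/(\omega+(N-1)\omega(z))$, the two weighted measures tend to
$r(u)\delta_u+(1-r(u))\delta_z$ for $u=x'$ and $u=x$. Any coupling of these
limits moves mass at least $|r(x)-r(x')|$ between $z$ and $\{x,x'\}$. Therefore
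\begin{equation}
\label{eq:holder}
|r(x)-r(x')|\,\dist(z,\{x,x'\})^2\le\zeta^2|x-x'|^2.
\end{equation}

Suppose that the segment $[x,x']$ avoids $z$. Cut it into $m$ equal pieces, and
move each interior cut point by at most $1/m$ into $G$. Summing
Eq.~\eqref{eq:holder} over the pieces gives $|r(x)-r(x')|=O(1/m)$, and so
$\omega(x)=\omega(x')$.

The admissible points $z$ form a set of positive volume. If $d\ge2$, one of
them lies off any given segment. If $d=1$, take two of them, $z<z'$. Then
$\omega$ is constant on the overlapping sets $G\cap(-\infty,z')$ and
$G\cap(z,\infty)$. In both cases $\omega$ is constant on $G$.
\end{proof}

The particles have densities, so Lemma~\ref{lem:constant} gives
$\beta^{(t)}=\alpha^{(t)}$ and, almost surely,
$\beta_N^{(t)}=\alpha_N^{(t)}$. The diagonal plan is then feasible in
Eq.~\eqref{eq:objective}, with value $\epsilon\log N$. Barycenters minimize
mean squared distance and relative entropy is nonnegative, whence
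\begin{equation*}
V_t\le\sum_{i,j}P_{ij}|x_t^j-x_t^i|^2\le\epsilon\log N.
\end{equation*}
Let $e_t=\mathcal E_t(\psi)^{1/2}=\mathcal E_t'(\psi)^{1/2}$. Given the past,
$\alpha_N^{(t+1)}(\psi)$ has mean $\tilde\beta_N^{(t)}f(\psi)$ and variance at
most $\|\psi\|_\infty^2/N$. We apply Eq.~\eqref{eq:kernel}, as extended in
Lemma~\ref{lem:kernel}, to $\tilde\beta_N^{(t)}$ and $\beta^{(t)}$, and then
use Eq.~\eqref{eq:lip}:
\begin{equation*}
e_{t+1}\le\frac{\|\psi\|_\infty}{\sqrt N}
+\eta\big(k\sqrt{\epsilon\log N}+e_t\big).
\end{equation*}
Iterating from $e_0\le\|\psi\|_\infty/\sqrt N$ and squaring proves part (b).
\qed

\section{Proof of Proposition~\ref{prop:general}}
\label{app:general}

Translating and dilating $\X$ changes $\epsilon$, $L$ and $M$ by constant
factors only, so we assume that $\X$ lies in the unit ball. We write $B(z,h)$
for the open ball with center $z$ and radius $h$. The first lemma is
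deterministic and holds for arbitrary weights. It says that resampling loses
little variance unless the particles cluster.

\begin{lemma}
\label{lem:div}
For $\epsilon/2\le h\le1$,
\begin{equation}
V\le e^2d\,(2/h)^{d-1}\sup_z\alpha_N(B(z,h)).
\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be a unit vector. We use Eq.~\eqref{eq:jac}, keep only
$s\le\epsilon/2$ in the integral, and apply Eq.~\eqref{eq:compare}:
\begin{align*}
u\cdot\big(\T(x+hu)-\T(x)\big)
&=\frac2\epsilon\int_0^hu^\top\Sigma(x+su)u\,\rd s\\
&\ge e^{-2}\,u^\top\Sigma(x)u.
\end{align*}
Average over the unit sphere, whose area we denote by $\sigma$ (with
$\sigma=2$ if $d=1$). The term $u\cdot\T(x)$ averages to zero, and the
divergence theorem gives
\begin{equation*}
\frac1{\sigma h^{d-1}}\int_{B(x,h)}\dv\T(z)\,\rd z
\ge\frac{\tr\Sigma(x)}{e^2d}.
\end{equation*}
Averaging over $x=x^1,\dots,x^N$, we obtain
\begin{equation*}
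V\le\frac{e^2d}{\sigma h^{d-1}}
\int_{B(0,2)}\alpha_N(B(z,h))\,\dv\T(z)\,\rd z.
\end{equation*}
Here $\dv\T\ge0$ by Eq.~\eqref{eq:jac}. Since $|\T|\le1$, the divergence
theorem bounds its integral over $B(0,2)$ by $\sigma2^{d-1}$.
\end{proof}

\begin{lemma}
\label{lem:count}
Let $N\ge3$ and $h=\epsilon+(\log N/N)^{1/d}$. Under Assumption~\ref{a:new},
$\E V_t\le Kh$ for all $t$, where $K$ depends only on $d$ and $M$.
\end{lemma}

\begin{proof}
Eq.~\eqref{eq:total} gives $V_t\le1$, so we may assume $h\le1$. Partition
$\R^d$ into a grid of cubes of side $2h$. At most $(3/h)^d\le3^dN$ of them meet
$\X$, and a ball of radius $h$ meets at most $2^d$ of them.

Let $n_Q$ count the particles in the cube $Q$ at time $t$. Given the past, it
is a sum of $N$ independent Bernoulli variables with means at most $M(2h)^d$.
Hence $\E e^{n_Q}\le\exp\big((e-1)NM(2h)^d\big)$. By Jensen's inequality, with
$Q$ ranging over the cubes that meet $\X$,
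\begin{align*}
\E\max_Qn_Q&\le\log\sum_Q\E e^{n_Q}\\
&\le\log(3^dN)+(e-1)NM(2h)^d.
\end{align*}
Because $Nh^d\ge\log N\ge1$, this is at most $K'Nh^d$ with $K'=K'(d,M)$. Thus
$\E\sup_z\alpha_N^{(t)}(B(z,h))\le2^dK'h^d$, and Lemma~\ref{lem:div} gives the
claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $a_t$ be the supremum of $\mathcal E_t(\psi)^{1/2}$ over
$\|\psi\|_\infty\le1$, so that $a_0\le N^{-1/2}$. For such $\psi$, the function
$f\psi$ is bounded by one and is $L$-Lipschitz. We split the error into three
parts:
\begin{align*}
\big(\alpha_N^{(t+1)}-\alpha^{(t+1)}\big)(\psi)
={}&\big(\alpha_N^{(t+1)}-\tilde\beta_N^{(t)}f\big)(\psi)\\
&+\big(\tilde\beta_N^{(t)}-\beta_N^{(t)}\big)(f\psi)\\
&+\big(\beta_N^{(t)}-\beta^{(t)}\big)(f\psi).
\end{align*}
Given the past, the first part has mean zero and variance at most $1/N$. The
second is controlled by Eq.~\eqref{eq:lip} and Lemma~\ref{lem:count}, and the
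third by Lemma~\ref{lem:weight}. Taking $L^2$ norms,
\begin{equation*}
a_{t+1}\le N^{-1/2}+L\sqrt{Kh}+2\|\bar\omega_t\|_\infty a_t.
\end{equation*}
Since $1/N\le h$, induction bounds $a_t^2/h$ by a constant independent of $N$
and $\epsilon$. This is the bound on $\mathcal E_t$, and
Lemma~\ref{lem:weight} gives the bound on $\mathcal E_t'$.
\end{proof}

\end{document}
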